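# On Fixed Sets of Parenthesisations for Matrix Chains

Claude

*Autonomous unpublished manuscript*

### The Exact Penalty of the Essential Ones, and the Price of Doing Better

**Abstract.** López, Karlsson and Bientinesi proved that, in the standard cost model, a chain of $n\ge4$ matrices has $n+1$ essential parenthesisations, and that keeping only these raises the optimal cost by at most $100\%$. We sharpen this theorem and extend it to larger sets of parenthesisations that are fixed before the dimensions are known.

(a) We determine the worst-case penalty of the essential set exactly for every $n$. It is at most $1-3/(n+1)$, with equality when $3$ divides $n+1$.

(b) For $n\ge5$ and every $m\ge n+1$, the best set of at most $m$ parenthesisations has penalty $1-\Theta\big(\min\{1,\frac1n\log\frac{2m}{n+1}\}\big)$. Hence any fixed penalty below $100\%$ requires exponentially many parenthesisations.

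(c) As $n\to\infty$, the smallest set with penalty at most $\delta$ has upper and lower exponential growth rates $4-(16\pi^2\mu^2+o(1))/\ln^2(1/\delta)$. Here the $o(1)$ refers to $\delta\to0$, and $\mu\approx0.3962$ is the Lyapunov exponent of the Stern–Brocot tree.

## 1 Introduction

This paper concerns the matrix chain multiplication problem (MCP) in its standard cost model, which charges $pqr$ for the product of a $p\times q$ and a $q\times r$ matrix.

**Problem 1 (MCP).** An instance is a sequence $\boldsymbol k=(k_0,\dots,k_n)$ of positive integers, with $n\ge3$. It describes a product $M_1M_2\cdots M_n$ in which $M_i$ has size $k_{i-1}\times k_i$. The task is to find a parenthesisation of least total cost.

The number of parenthesisations is the Catalan number $C_{n-1}=4^{n-o(n)}$. A compiler that knows $n$ but not $\boldsymbol k$ can generate code for only some of them, and pick the cheapest at run time. The *penalty* of such a set is the supremum, over all instances, of the relative increase in cost over the optimum.

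The main result of López et al. (2023) is that $n+1$ *essential* parenthesisations belong to every set with finite penalty, and that they achieve a penalty of at most $100\%$ on their own. This leaves two questions. What is the true penalty of the essential set? And how much can be gained by keeping more parenthesisations?

Theorem 1 answers the first question exactly. For example, the penalty is $1/2$ for $n=5,6$ and $2/3$ for $n=8,9$. Theorem 2 determines, up to absolute constant factors, how far below $100\%$ the penalty can be pushed with any budget $m\ge n+1$. It implies that no sets of size $2^{o(n)}$ achieve a limiting penalty below that of the essential sets. Theorem 3 treats small penalties on long chains. It shows that the exponential growth rate of the required set tends to $4$ as the penalty tends to zero, and it gives the first correction term with its exact constant.

## 2 Related Work

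We start with algorithms that see the instance. Godbole (1973) solved the MCP in cubic time, and Hu and Shing (1982, 1984) in $O(n\log n)$ time. We use Hu and Shing's translation of the problem into polygon triangulation throughout. Chandra (1975) proved that one parenthesisation, determined by the position of a smallest dimension, is within a factor of $2$ of optimal. Chin (1978) added a rule that identifies forced multiplications, and Hu and Shing (1981) showed that the resulting linear-time algorithm has a factor of about $1.155$. López et al. (2023) lowered this to $1.143$.

The same paper studies fixed sets of parenthesisations. Besides characterising the essential ones, it shows that each parenthesisation is uniquely optimal on some instance, so that penalty zero requires all $C_{n-1}$. Later, López et al. (2025) obtained constant-penalty sets of size at most $n+1$ for chains with structured and inverted matrices, and enlarged these sets by empirical tuning. We know of no earlier determination of the penalty of the essential set, nor of the size needed for penalties strictly between $0$ and $100\%$.

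Several ideas are borrowed. Charging the sides of the polygon to the triangles of an optimal solution is Chandra's argument. Lemma 5 uses the alteration method (Alon and Spencer, 2016). The labels in Section 6 are the frieze entries of Conway and Coxeter (1973). Lemma 7 is a quantitative form of Chin's rule and of its use by López et al. (2023) to force a prescribed optimum. The recurrence in Lemma 9 is a many-state relative of the iteration $y\mapsto z+y^2$, which governs the height of binary trees (Flajolet and Odlyzko, 1982). The constant $\mu$ is known from the statistics of Stern's sequence (Bettin et al., 2019).

## 3 Preliminaries

Put $N=n+1$. Consider a convex polygon with vertices $0,\dots,n$, indexed modulo $N$, and give vertex $v$ the weight $k_v$. The set $\mathcal S_n$ of parenthesisations is identified with the set of triangulations of this polygon. Triangle $abc$ has *cost* $k_ak_bk_c$, and $T(\mathcal A,\boldsymbol k)$ is the total cost of the triangles of $\mathcal A$. We write $T_{\rm opt}(\boldsymbol k)$ for the minimum, and omit $\boldsymbol k$ when it is clear.

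For a non-empty set $\mathcal Q\subseteq\mathcal S_n$, the penalty of *keeping* $\mathcal Q$ is
$$\Pi(\mathcal Q)=\sup_{\boldsymbol k}\frac{\min_{\mathcal A\in\mathcal Q}T(\mathcal A,\boldsymbol k)}{T_{\rm opt}(\boldsymbol k)}-1 .$$
This is $P(\mathcal S_n\setminus\mathcal Q)$ in the notation of López et al. (2023). The ratio is continuous and invariant under scaling of $\boldsymbol k$, so we may allow arbitrary positive real weights. Define
$$\Pi(n,m)=\min_{1\le|\mathcal Q|\le m}\Pi(\mathcal Q),\qquad K(n,\delta)=\min\{|\mathcal Q|:\Pi(\mathcal Q)\le\delta\}.$$

An *edge* of a triangulation is a side of the polygon or a diagonal. The weight of an edge $e=uv$ is $w(e)=k_uk_v$. Let $W$ be the total weight of the sides, and let $s_v$ be the total weight of the two sides at $v$. The *fan* $\mathcal E_n^v$ is the triangulation all of whose triangles contain $v$. Its cost is
$$T(\mathcal E_n^v)=k_v(W-s_v).\tag{1}$$
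The fans form the essential set $\mathcal E_n$. A set that misses a fan has infinite penalty (López et al., 2023, Lemma 3). For $n\le4$ every triangulation is a fan, so $\Pi(\mathcal E_n)=0$. From now on, $n\ge5$ unless stated otherwise.

An *ear* is a triangle containing two sides. Their common vertex is its *tip*, and its third edge is its *base*. In a triangulation, no two tips are adjacent, distinct ears have distinct bases, and every vertex that is not a tip lies in at least two triangles. Conversely, any pairwise non-adjacent vertices can be cut off as tips simultaneously.

Vector inequalities are entrywise, and $\mathbf 1$ is the all-ones vector.

## 4 The essential set has an exact penalty

Chandra's argument loses a factor of two only on ears. We therefore encode the ears as a weighted graph, and reduce the comparison with all fans to a linear programme on that graph. The first lemma solves the programme. Write
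$$g_x(p)=\frac{2xp}{x+p},\qquad \varphi(\sigma)=\frac{2(1-\sigma)^2}{2-\sigma^2}.$$

**Lemma 1.** Let $\Gamma$ be a graph on a vertex set $V$, with positive edge weights of total $p<1$ and weighted adjacency matrix $P$. Then $\rho=(I+P)^{-1}\mathbf 1$ exists and is positive. The number $\Omega(\Gamma)=\mathbf 1^{\mathsf T}P\rho$ has the following properties.

1. If $(I+P)r\le\mathbf 1$, then $\mathbf 1^{\mathsf T}Pr\le\Omega(\Gamma)$.
2. $\Omega$ is additive over components, and $\Omega(\Gamma)\le g_{|V|/2}(p)$. Equality holds if $\Gamma$ consists of disjoint edges of equal weight.
3. If $\Gamma$ is a path with two edges, then $\Omega(\Gamma)\le1-\varphi(p)$. Equality holds if the two weights are equal.

*Proof.* The row sums of the symmetric matrix $P$ are at most $p<1$. Hence $I+P$ is positive definite and
$$\rho=\sum_{j\ge0}P^{2j}(\mathbf 1-P\mathbf 1)>0.$$
The vector $y=P\rho=\mathbf 1-\rho$ is non-negative and satisfies $(I+P)y=P\mathbf 1$. Thus $\mathbf 1^{\mathsf T}Pr=y^{\mathsf T}(I+P)r\le y^{\mathsf T}\mathbf 1=\Omega$, which is property 1.

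Additivity is clear. By Cauchy–Schwarz,
$$|V|^2\le\big(\mathbf 1^{\mathsf T}(I+P)\mathbf 1\big)\big(\mathbf 1^{\mathsf T}(I+P)^{-1}\mathbf 1\big)=(|V|+2p)(|V|-\Omega),$$
with equality if $\mathbf 1$ is an eigenvector of $P$. This gives property 2.

For a path with weights $p_1$ and $p_2$, the middle entry of $\rho$ is $(1-p)/(1-p_1^2-p_2^2)$, and
$$\Omega=1-\frac{(1-p)^2}{1-p_1^2-p_2^2}.$$
Property 3 follows from $p_1^2+p_2^2\ge p^2/2$. ∎

The *ear graph* of a set of ears has their bases as its edges and the endpoints of those bases as its vertices. The next lemma shows that an instance on which all fans are expensive must have an ear graph with large $\Omega$.

**Lemma 2.** Let $F$ be the least cost of a fan, and let $\mathcal A$ be a triangulation with $\tau:=T(\mathcal A)/F<1$. In the ear graph $\Gamma$ of $\mathcal A$, weight each base by the cost of its ear divided by $F$. If $p\le\tau$ is the total weight, then
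$$1\le\Omega(\Gamma)+\tau-p.\tag{2}$$

*Proof.* Put $r_v=F/(Wk_v)$ for every vertex $v$ of the polygon. By (1), $r_v+s_v/W\le1$. For an ear with tip $t$ and base $uv$,
$$\frac{w(tv)}{W}=\frac{k_tk_uk_v}{F}\cdot\frac{F}{Wk_u}=P_{vu}r_u.$$
Let $r$ be the vector $(r_v)_{v\in V}$. It follows that $(Pr)_v\le s_v/W$, and so $(I+P)r\le\mathbf 1$. It also follows that the sides lying in ears have total weight $W\,\mathbf 1^{\mathsf T}Pr$. By Lemma 1, this is at most $W\Omega(\Gamma)$.

Any other side $e$ lies in a triangle containing no further side. If that triangle has cost $c$ and third vertex $v$, then $w(e)/W=r_vc/F\le c/F$. These sides therefore have total weight at most $W(\tau-p)$. Adding the two bounds gives (2). ∎

The argument can be reversed: the vector $\rho$ tells us how to build a bad instance.

**Lemma 3.** Choose at least two pairwise non-adjacent vertices as tips. Suppose that their ear graph $\Gamma$ is given positive weights of total $p<1$ with $\Omega(\Gamma)=1$. Then $\Pi(\mathcal E_n)\ge1/p-1$.

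*Proof.* Give each $v\in V$ the weight $1/\rho_v$. Give the tip over the base $uv$ the weight $BP_{uv}\rho_u\rho_v$, and give all other vertices weight $1$. Let $B\to\infty$.

A triangulation containing the chosen ears costs $Bp+O(1)$. Moreover,
$$W=B\,\mathbf 1^{\mathsf T}P\rho+O(1)=B+O(1),$$
and $s_v=B(P\rho)_v+O(1)=B(1-\rho_v)+O(1)$ for $v\in V$. By (1), a fan from a vertex of $V$ costs $B+O(1)$. So does a fan from a vertex that is neither in $V$ nor a chosen tip. A fan from a chosen tip costs $\Theta(B^2)$, because there is a second tip. The ratio of the cheapest fan to our triangulation thus tends to $1/p$. ∎

It remains to find the best ear graph that fits into the polygon. It consists of disjoint edges unless $N\equiv2\pmod 3$, in which case it pays to let two ears share a vertex. For that case define, for integers $\ell\ge2$,
$$\tau_\ell=\min_{0\le\sigma\le1}\big(\sigma+x_\ell(\sigma)\big),\qquad x_\ell(\sigma)=\frac{(1-\sigma)^2}{2-\sigma^2-(1-\sigma)^2/(\ell-1)} .$$

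**Theorem 1.** Let $n\ge5$ and $\ell=\lfloor(n+1)/3\rfloor$. Then
$$\Pi(\mathcal E_n)=\begin{cases}1-1/\ell&\text{if } n+1\equiv0,1\pmod3,\\[2pt] 1/\tau_\ell-1&\text{if } n+1\equiv2\pmod3.\end{cases}$$
In all cases, $1-1/\ell\le\Pi(\mathcal E_n)\le1-3/(n+1)$.

*Proof.* For the upper bounds, let $\mathcal A$ be optimal and use the notation of Lemma 2. There is nothing to prove if $\tau=1$. If $\mathcal A$ has $a$ ears, then $|V|\le2a$ and $|V|+a\le N$. Hence $|V|\le2N/3$.

*Step 1. Show that $\tau\ge x/(2x-1)$ for every real $x\ge\max\{2,|V|/2\}$.* Since $x/(2x-1)\le2/3$, we may assume $\tau\le2/3$. The value $g_x(p)$ increases with $x$, and its derivative in $p$ is $2x^2/(x+p)^2\ge9/8$ on $[0,2/3]$. By (2) and Lemma 1,
$$1\le g_x(p)+\tau-p\le g_x(\tau),$$
which is the claim. The choice $x=N/3$ gives $\Pi(\mathcal E_n)\le1-3/N$.

*Step 2. Settle the case $N\equiv0,1\pmod3$.* Here $|V|\le2\ell$, so Step 1 with $x=\ell$ gives $\Pi(\mathcal E_n)\le1-1/\ell$.

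For any $N$, the polygon has room for $\ell$ vertex-disjoint ears. Giving each base the weight $1/(2\ell-1)$ yields $\Omega=1$. Lemma 3 then gives $\Pi(\mathcal E_n)\ge1-1/\ell$.

*Step 3. Prove the lower bound for $N=3\ell+2$.* The number $x_\ell(\sigma)$ is the solution $x$ of $g_{\ell-1}(x)=\varphi(\sigma)$. For $\sigma=1/(2\ell-1)$ we have
$$\varphi(\sigma)<\frac{1-\sigma}{1+\sigma}=\frac{\ell-1}{\ell}=g_{\ell-1}\big((\ell-1)\sigma\big).$$
Therefore $\tau_\ell<\ell/(2\ell-1)\le2/3$. At $\sigma=0$ and $\sigma=1$, the function $\sigma+x_\ell(\sigma)$ takes the larger values $(\ell-1)/(2\ell-3)$ and $1$. So a minimiser $\sigma$ lies in $(0,1)$.

Take two ears that share one base endpoint, each with base weight $\sigma/2$. On the remaining $3(\ell-1)$ vertices, take $\ell-1$ disjoint ears, each with base weight $x_\ell(\sigma)/(\ell-1)$. The total weight is $\tau_\ell$, and $\Omega=1$ by Lemma 1. Lemma 3 gives $\Pi(\mathcal E_n)\ge1/\tau_\ell-1$.

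*Step 4. Show that $\tau\ge\tau_\ell$ for $N=3\ell+2$.* We may assume $\tau\le2/3$. If $|V|\le2\ell$, then Step 1 gives $\tau\ge\ell/(2\ell-1)>\tau_\ell$.

Otherwise $|V|=2\ell+1$ and $a=\ell+1$. Since $\Gamma$ has no isolated vertex, it consists of a two-edge path and $\ell-1$ disjoint edges. Let $\sigma$ and $x$ be the total weights of these two parts, and put $q=\tau-\sigma-x$. By (2) and Lemma 1,
$$g_{\ell-1}(x)-\varphi(\sigma)+q\ge0 .$$
On $[0,1/3]$ we have $g_{\ell-1}'\ge9/8$ and
$$-\varphi'(\sigma)=\frac{4(1-\sigma)(2-\sigma)}{(2-\sigma^2)^2}\ge\frac{10}{9}.$$
Since $\sigma+x+q\le2/3$, we can increase $\sigma$ and $x$ by a total of $q$, raising each only while it is below $1/3$. The new values $\tilde\sigma$ and $\tilde x$ satisfy $g_{\ell-1}(\tilde x)\ge\varphi(\tilde\sigma)$. Hence $\tau=\tilde\sigma+\tilde x\ge\tilde\sigma+x_\ell(\tilde\sigma)\ge\tau_\ell$. ∎

As an example, take $n=5$ and $\boldsymbol k=(1,B,1,1,B,1)$ with $B$ large. Cutting off both heavy vertices costs $2B+2$, whereas the best fan costs $3B+1$. The table lists the first penalties, rounded, next to the largest values that López et al. (2023, Table 2) observed on random instances.

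| $n$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $\Pi(\mathcal E_n)$ (%) | 0 | 50 | 50 | 56.2 | 66.7 | 66.7 | 69.7 |
| Observed (%) | 0 | 31.9 | 31.7 | 33.5 | 38.3 | 27.8 | 25.6 |

Their linear-time algorithm MinEssential returns a cheapest fan, so $1+\Pi(\mathcal E_n)$ is its exact approximation factor.

## 5 Doing better takes exponentially many

We now allow more parenthesisations. If a fan from a lightest vertex costs nearly twice the optimum, then most of the optimal cost lies in ears with light base endpoints. It is then enough to cut off those ears that fall in one well-chosen window.

**Lemma 4.** For every integer $1\le L\le N-1$, we have $\Pi(n,N2^L)\le1-L/(14N)$.

*Proof.* Choose a vertex $h$ and a set $J\subseteq\{h+1,\dots,h+L\}$ of pairwise non-adjacent vertices. Cut off the vertices of $J$ as tips, and triangulate the remaining polygon by the fan from $h$. Let $\mathcal Q$ consist of all triangulations obtained in this way. Then $|\mathcal Q|\le N2^L$ and $\mathcal E_n\subseteq\mathcal Q$.

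Put $\varepsilon=L/(14N)$. Take an instance, scaled so that its least weight is $1$, and an optimal triangulation $\mathcal A$ of cost $T$. For each tip $v$ of $\mathcal A$, let $c_v$ be the cost of its ear and put
$$\beta_v=2-\frac1{k_{v-1}}-\frac1{k_{v+1}}\ge0.$$
Let $q$ be the total cost of the triangles that are not ears.

The two sides at a tip $v$ weigh $(2-\beta_v)c_v$ together. Also, no edge weighs more than the cost of a triangle containing it. Therefore
$$W\le2T-\Delta,\qquad\text{where }\Delta=q+\sum_v\beta_vc_v .$$
If $\Delta\ge\varepsilon T$, then a fan from a lightest vertex costs at most $(2-\varepsilon)T$, as required.

Suppose that $\Delta<\varepsilon T$. Call an ear *good* if its tip satisfies $\beta_v\le2\varepsilon$. All triangles other than good ears together cost at most $\Delta/(2\varepsilon)<T/2$. By averaging, some window of $L$ consecutive vertices contains a set $J$ of tips of good ears whose total cost $G$ exceeds $LT/(2N)=7\varepsilon T$. Let $h$ be the predecessor of the first of these tips in the window. Then $1\le k_h\le1/(1-2\varepsilon)$, and $(h,J)$ defines a member of $\mathcal Q$.

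Consider the polygon that remains when $J$ is cut off. Each remaining ear of $\mathcal A$ contains two of its sides, and each other triangle contains at most three. Its sides thus have total weight at most $2(T-G-q)+3q$. Since $q<\varepsilon T$ and $\varepsilon<1/14$, our member of $\mathcal Q$ costs at most
$$G+k_h(2T-2G+q)\le\frac{2+\varepsilon}{1-2\varepsilon}\,T-G\le(2+6\varepsilon)T-7\varepsilon T=(2-\varepsilon)T.$$
∎

For the converse, we make a random set of vertices heavy. A triangulation with many ears is likely to join two of them by a diagonal, which is prohibitively expensive. A triangulation with few ears gains little over a fan. A second, intermediate weight deals with the rare exceptions.

**Lemma 5.** If $m\ge N$, then $\Pi(n,m)\ge1-512\ln(200m/N)/N$.

*Proof.* Let $|\mathcal Q|\le m$, and put $b=64\ln(200m/N)$.

*Step 1. Choose the heavy vertices.* Take independent fair bits $\xi_v$, and let $S=\{v:\xi_v=1,\ \xi_{v+1}=0\}$. No two vertices of $S$ are adjacent, and $\mathbb E|S|=N/4$. Call a triangulation *blocked* if one of its diagonals has both ends in $S$.

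Suppose that a triangulation has $a$ tips. Taking every second tip gives $\lfloor a/2\rfloor$ tips at pairwise cyclic distance at least $4$. For each such tip $v$, the event $(\xi_{v-1},\xi_v,\xi_{v+1},\xi_{v+2})=(1,0,1,0)$ blocks the triangulation, and these events are independent. So it is unblocked with probability at most
$$(15/16)^{\lfloor a/2\rfloor}\le e^{-(a-1)/32}.$$

Obtain $H$ from $S$ by deleting all tips of all unblocked members of $\mathcal Q$ that have more than $b$ tips. Since $ae^{-(a-1)/32}\le25e^{-a/64}$, the expected number of deletions is at most $25me^{-b/64}=N/8$. Fix an outcome with $|H|\ge N/8$. Every unblocked member of $\mathcal Q$ now has at most $b$ tips in $H$.

*Step 2. Construct the instance.* Use weight $t^3$ on $H$, weight $t^2$ on $S\setminus H$, and weight $1$ elsewhere. Let $t\to\infty$. Cutting off all of $S$ shows that $T_{\rm opt}\le|H|t^3+O(t^2)$.

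A blocked triangulation costs at least $t^4$. In an unblocked member of $\mathcal Q$, each triangle has at most one vertex in $H$, and all but at most $b$ vertices of $H$ lie in two or more triangles. Its cost is thus at least $(2|H|-b)t^3$. Hence $\Pi(\mathcal Q)\ge1-b/|H|\ge1-8b/N$. ∎

The two lemmas match up to constant factors for every budget.

**Theorem 2.** For all $n\ge5$ and all $m\ge N=n+1$,
$$\frac1{15}\min\Big\{1,\frac{\log_2(2m/N)}{N}\Big\}\;\le\;1-\Pi(n,m)\;\le\;\min\Big\{1,\frac{512\ln(200m/N)}{N}\Big\}.$$
In particular, $K(n,\delta)\ge\frac{N}{200}\,e^{(1-\delta)N/512}$ for $0\le\delta<1$.

*Proof.* The right-hand inequality follows from Lemma 5 and $\Pi\ge0$. It implies the last assertion, because $K(n,\delta)\ge N$.

For the left-hand inequality, let $L=\min\{N-1,\lfloor\log_2(m/N)\rfloor\}$. Theorem 1 and Lemma 4 give
$$N\big(1-\Pi(n,m)\big)\ge\max\Big\{3,\frac L{14}\Big\}\ge\frac{L+2}{15},$$
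and $L+2\ge\min\{N,\log_2(2m/N)\}$. ∎

In summary, sets of size $2^{o(n)}$ have a penalty of at least $1-o(1)$. To first order, the $n+1$ essential parenthesisations are as good as any such set.

## 6 Small penalties need a growth rate close to four

This section determines how $K(n,\delta)$ grows with $n$ when $\delta$ is small. We first relate the triangulations that matter at accuracy $\delta$ to a labelling of their vertices, and then count them.

Fix a triangulation and a *root* vertex $h$. A triangle that avoids $h$ has one edge separating it from $h$, which we call its *entry*. The vertex opposite the entry is its *apex*. Assign the *label* $f_v=1$ to every vertex joined to $h$ by an edge. For a triangle with entry $ab$ and apex $c$, put $f_c=f_a+f_b$. This labels every vertex other than $h$ exactly once.

The next lemma says that diagonals between two large labels are never needed. The proof lowers a smallest weight slightly. After this change, optimality forces the weights to grow at least in proportion to the labels.

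**Lemma 6.** For $\delta>0$, let $\mathcal Q_\delta$ consist of the triangulations that have a root $h$ with the following property: every diagonal not incident with $h$ has an endpoint with label less than $1/\delta$. Then $\Pi(\mathcal Q_\delta)\le\delta$.

*Proof.* Given an instance, divide the weight of a lightest vertex $h$ by $1+\delta$. The cost of every triangulation is divided by a factor between $1$ and $1+\delta$. It therefore suffices to show that an optimal triangulation $\mathcal A$ of the new instance lies in $\mathcal Q_\delta$. After scaling, $k_h=1$ and $x_v:=k_v-1\ge\delta$ for all $v\ne h$.

Consider a triangle of $\mathcal A$ with entry $ab$ and apex $c$. Let $D_0,\dots,D_j=abc$ be the path of adjacent triangles that leads to it, where only $D_0=ha_0b_0$ contains $h$. The union of these triangles is a polygon, which $\mathcal A$ must triangulate optimally. For $0<i<j$, the triangle $D_i$ contains exactly one side $e_i$ of this polygon. Let $v_i$ be its vertex opposite $e_i$. Comparison with the fan from $h$ gives
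$$k_{a_0}k_{b_0}+\sum_{0<i<j}w(e_i)k_{v_i}+k_ak_bk_c\le\sum_{0<i<j}w(e_i)+k_c(k_a+k_b).$$
Since $w(e_i)\ge1$ and $k_a+k_b-k_ak_b=1-x_ax_b$, we obtain
$$1+x_{a_0}+x_{b_0}+\sum_{0<i<j}x_{v_i}\le k_c(1-x_ax_b).$$
Consequently,
$$x_ax_b<1\qquad\text{and}\qquad x_c\ge x_{a_0}+x_{b_0}+\sum_{0<i<j}x_{v_i}.$$

For $0<i<j$, the entry of $D_{i+1}$ joins $v_i$ to the apex of $D_i$. Hence $f_c=f_{a_0}+f_{b_0}+\sum_{0<i<j}f_{v_i}$. Induction on $j$ now gives $x_v\ge\delta f_v$ for all $v\ne h$.

Every diagonal $ab$ not incident with $h$ is an entry. It therefore satisfies $\delta^2f_af_b\le x_ax_b<1$, and so $\mathcal A\in\mathcal Q_\delta$. ∎

Conversely, a triangulation with small labels can be made optimal by a margin that grows with the distance from it. Let $d(\mathcal A,\mathcal B)$ be the number of diagonals of $\mathcal A$ that are not in $\mathcal B$. This number is symmetric in $\mathcal A$ and $\mathcal B$.

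**Lemma 7.** Let $\mathcal A$ be a triangulation of a polygon with at least three vertices, whose labels from the root $h$ are at most $X$. Put $\sigma=1/(4X)$, and define weights in $[1,2]$ by
$$k_h=1,\qquad \frac1{k_v}=1-\sigma(2f_v-1)\quad(v\ne h).$$
Then $T(\mathcal B)-T(\mathcal A)\ge\sigma\,d(\mathcal A,\mathcal B)$ for every triangulation $\mathcal B$.

*Proof.* We use induction on the number of triangles of $\mathcal A$ that avoid $h$. If there are none, then $\mathcal A$ is the fan from $h$, and all other vertices have weight $k=1/(1-\sigma)$. Exactly $d(\mathcal A,\mathcal B)$ triangles of $\mathcal B$ avoid $h$, and each causes an excess cost of $k^3-k^2\ge\sigma$.

Otherwise $\mathcal A$ has a triangle with entry $ab$ and apex $c$ such that $ac$ and $bc$ are sides. Since $f_c=f_a+f_b$,
$$\frac1{k_a}+\frac1{k_b}-\frac1{k_c}-1=\sigma,\qquad k_c-k_a\ge\frac1{k_a}-\frac1{k_c}\ge\sigma .$$
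Let $a=v_0,v_1,\dots,v_j=b$ be the neighbours of $c$ in $\mathcal B$, in order. Form $\mathcal B'$ by replacing the $j$ triangles at $c$ with $abc$ and the triangles $av_{i-1}v_i$ for $2\le i\le j$. This changes $j-1$ diagonals. If $j=1$, then $\mathcal B'=\mathcal B$. If $j\ge2$, then
$$\begin{aligned}T(\mathcal B)-T(\mathcal B')&=k_ak_c(k_{v_1}-k_b)+(k_c-k_a)\sum_{i=2}^jk_{v_{i-1}}k_{v_i}\\&\ge k_ak_c(1-k_b)+(k_c-k_a)(k_b+j-2)\\&=\sigma k_ak_bk_c+(j-2)(k_c-k_a)\;\ge\;(j-1)\sigma .\end{aligned}$$

Both $\mathcal A$ and $\mathcal B'$ contain the ear $abc$, and removing it leaves the other labels unchanged. By induction,
$$T(\mathcal B')-T(\mathcal A)\ge\sigma\,d(\mathcal A,\mathcal B')\ge\sigma\big(d(\mathcal A,\mathcal B)-(j-1)\big).$$
Adding the two estimates completes the proof. ∎

To count triangulations with small labels, we need the typical rate at which labels grow. A *state* is a pair $s=(a,b)$ of positive integers, and $|s|=a+b$. Its *children* are $s'=(a,a+b)$ and $s''=(a+b,b)$, as in the Stern–Brocot tree. Let $\lambda_j(s)$ be the mean of $\ln|u|$ over the $2^j$ descendants $u$ of $s$ in generation $j$.

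**Lemma 8.** There is a constant $\mu>0$ such that $(\lambda_j(s)-\lambda_0(s))/j\to\mu$ as $j\to\infty$, uniformly in $s$.

*Proof.* A descendant $u$ of $(a,b)$ in generation $j$ has $|u|=pa+qb$, where $p$ and $q$ depend only on the path to $u$. By induction, $1/(j+1)\le p/q\le j+1$. Both $(pa+qb)/(a+b)$ and $(p+q)/2$ lie between $p$ and $q$. With $\nu_j=\lambda_j(1,1)-\lambda_0(1,1)$, this gives
$$|\lambda_j(s)-\lambda_0(s)-\nu_j|\le\ln(j+1).\tag{3}$$

Averaging (3) over generation $i$ below $(1,1)$ gives $|\nu_{i+j}-\nu_i-\nu_j|\le\ln(j+1)$. Hence
$$\Big|\frac{\nu_{ij}}{ij}-\frac{\nu_j}{j}\Big|\le\frac{\ln(j+1)}{j}.$$
The same holds with $i$ and $j$ exchanged, so $\nu_j/j$ is a Cauchy sequence. Let $\mu$ be its limit. Uniform convergence follows from (3). Finally, $|s'||s''|\ge2|s|^2$ gives $\mu\ge\frac12\ln2$. ∎

Numerically, $\mu\approx0.3962$ (see Bettin et al., 2019). The proofs do not use this value.

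The counting leads to the following recurrence, with positive parameters $X$, $z$ and $y$:
$$Y(s)=\begin{cases}z+Y(s')Y(s'')&\text{if }|s|\le X,\\ y&\text{if }|s|>X.\end{cases}\tag{4}$$
The next lemma locates the value of $z$ at which $Y(1,1)$ passes $1$. For $z=\frac14+\theta^2$, the iteration $Y\mapsto z+Y^2$ near $Y=\frac12$ resembles the equation $E'=\theta^2+E^2$. The proof therefore compares $Y$ with a tangent function.

**Lemma 9.** Fix $c>0$, and put $\theta=c/\ln X$ and $z=\frac14+\theta^2$. The following hold for all sufficiently large $X$.

(a) If $c<\pi\mu$ and $y=2/5$, then $Y(1,1)\le3/5$.

(b) If $c>\pi\mu$ and $y=z$, then $Y(1,1)>1$.

*Proof.* Choose $\alpha$ strictly between $1/\mu$ and $\pi/c$. Then $1-\alpha\mu$ is negative in case (a) and positive in case (b). Put $\kappa=|1-\alpha\mu|$.

*Step 1. Construct a potential with almost constant drift.* For a fixed integer $J$, let
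$$\psi(s)=\frac\alpha J\sum_{j=0}^{J-1}\big(\lambda_j(s)-\lambda_j(1,1)\big).$$
The function $\psi$ increases in both coordinates, vanishes at $(1,1)$, and equals $\alpha\ln|s|+O(1)$. So the increments $\psi(s')-\psi(s)$ and $\psi(s'')-\psi(s)$ lie in $[0,\Lambda]$ for a constant $\Lambda$. Their mean is
$$\bar u(s)=\alpha\,\frac{\lambda_J(s)-\lambda_0(s)}{J}.$$
By Lemma 8, we can choose $J$ so that $|\bar u(s)-\alpha\mu|\le\kappa/2$ for all $s$.

*Step 2. Construct a comparison function.* Let $0<\eta\le1/10$ be a small constant, depending only on $\Lambda$ and $\kappa$. We take $X$ large after $\eta$ has been fixed, so that in particular $\theta\le\eta$. Put
$$E(t)=\theta\tan(\theta t),\qquad t_0=\frac{\arctan(\eta/\theta)}{\theta}.$$
Then $E(\pm t_0)=\pm\eta$, and $\pi/(2\theta)-t_0\to1/\eta$ as $X\to\infty$. Hence $E$ has no pole on $[-t_0-\Lambda,t_0]$ if $\eta$ is small, and
$$2t_0=\frac\pi c\ln X-O(1).\tag{5}$$

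Let $|t|\le t_0$ and $0\le u\le\Lambda$. Write $D=\theta^2+E(t)^2\le2\eta^2$ and $U=\tan(\theta u)/\theta$. The subtraction formula for the tangent gives
$$E(t-u)-E(t)=-\frac{DU}{1+E(t)U}=-uD\,(1+O(\eta)).\tag{6}$$
Here and in the rest of this step, the implied constants depend only on $\Lambda$.

Call $s$ *regular* if $\psi(s)\le2t_0$. On regular states and their children, define
$$Z(s)=\tfrac12+E\big(t_0-\psi(s)\big).$$
Then $Z(1,1)=\frac12+\eta$, and $|Z-\frac12|\le\eta$ on regular states. On their non-regular children, $0<Z<\frac12-\eta$.

Let $s$ be regular and $t=t_0-\psi(s)$. Since $z+Z(s)^2-Z(s)=D$, equation (6) yields
$$z+Z(s')Z(s'')-Z(s)=D\,\big(1-\bar u(s)+O(\eta)\big).\tag{7}$$
For small enough $\eta$, the right-hand side is negative in case (a) and positive in case (b).

*Step 3. Prove (a).* Here $\alpha<\pi/c$, so by (5) all states with $|s|\le2X$ are regular. If $X<|s|\le2X$, then $Y(s)=2/5\le Z(s)$. By (4), (7) and downward induction on $|s|$, we get $Y(s)\le Z(s)$ whenever $|s|\le2X$. In particular, $Y(1,1)\le3/5$.

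*Step 4. Prove (b).* Choose $R$, depending only on $\eta$, such that $R$ iterations of $x\mapsto\frac14+x^2$ take $0$ above $\frac12-\eta$ and take $\frac12+\eta$ above $1$. The function $\tilde Y(s)=Y(2^Rs)$ satisfies the first line of (4) for $|s|\le X/2^R$.

Since $\alpha>\pi/c$, equation (5) shows that regular states and their children have
$$|s|=O\big(X^{\pi/(c\alpha)}\big)\le X/4^R.$$
The recurrence for $\tilde Y$ thus applies for $R$ generations below each of them, which gives $\tilde Y(s)\ge\frac12-\eta$. In particular, $\tilde Y\ge Z$ on the non-regular children of regular states. By (7) and downward induction, $\tilde Y\ge Z$ on all regular states. Hence $Y(2^R,2^R)\ge\frac12+\eta$.

Because $y=z$, we have $Y\ge y$ everywhere, and downward induction shows that $Y$ is non-increasing in each coordinate. The descendants of $(1,1)$ in generation $R$ have coordinates at most $2^R$, so they all satisfy $Y\ge\frac12+\eta$. Applying (4) through these $R$ generations gives $Y(1,1)>1$. ∎

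We can now combine the structural lemmas with the count.

**Theorem 3.** As $\delta\to0$, both $\liminf_{n\to\infty}K(n,\delta)^{1/n}$ and $\limsup_{n\to\infty}K(n,\delta)^{1/n}$ are of the form
$$4-\frac{16\pi^2\mu^2+o(1)}{\ln^2(1/\delta)} .$$

*Proof.* Fix a root $h$. The *pocket* of an edge not incident with $h$ is the part of the triangulation that this edge cuts off from $h$. The *size* of a pocket is the number of polygon sides in it, and its state is the pair of labels of the edge.

A pocket of state $s$ is either a single side, or a triangle with pockets of states $s'$ and $s''$ attached to it. A triangulation corresponds to a sequence of pockets of state $(1,1)$, one for each triangle at $h$, with total size $n-1$. In the generating functions below, $z$ marks size.

*Step 1. The upper bound.* Fix $c<\pi\mu$. Let $X=2/\delta$ and $z=\frac14+c^2/\ln^2X$, with $\delta$ small. Consider the pockets in which every diagonal, including the defining edge if it is one, has an endpoint with label less than $1/\delta$.

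If $|s|>X$, then the larger label of $s$ exceeds $1/\delta$. One child of $s$ then has both labels above $1/\delta$ and must be a side. The other child again has label sum above $X$. So there is at most one such pocket of each size, and their generating function is at most $z/(1-z)\le2/5$.

By downward induction, the generating function of every state is at most the solution $Y(s)$ of (4) with $y=2/5$. Summing over the $N$ roots, Lemmas 6 and 9(a) give
$$K(n,\delta)\le|\mathcal Q_\delta|\le N\,\frac{z^{-(n-1)}}{1-Y(1,1)}\le\tfrac52\,Nz^{-(n-1)} .$$
The upper limit is therefore at most
$$\frac1z=4-\frac{16c^2+o(1)}{\ln^2(1/\delta)}.$$

*Step 2. Count the triangulations with small labels.* Now fix $c>\pi\mu$. Let $X=1/(\delta\ln^3(1/\delta))$ and $z=\frac14+c^2/\ln^2X$, with $\delta$ small. For $y=z$, the value $Y(1,1)$ is the generating function of the pockets of state $(1,1)$ whose labels are all at most $X$.

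Let $G_j\ge1$ be the number of sequences of such pockets with total size $j$. Concatenation gives $G_{i+j}\ge G_iG_j$, so $G_j^{1/j}$ converges by Fekete's lemma. By Lemma 9(b), the series
$$\sum_{j\ge0}G_jz^j=\sum_{i\ge0}Y(1,1)^i$$
diverges. Hence $\lim_j G_j^{1/j}\ge1/z$.

*Step 3. The lower bound.* Suppose that $\Pi(\mathcal Q)\le\delta$. Let $\mathcal A$ be one of the $G_{n-1}$ triangulations whose labels from $h$ are at most $X$. On the instance of Lemma 7 we have $T(\mathcal A)\le8N$, and some $\mathcal B\in\mathcal Q$ satisfies $T(\mathcal B)\le(1+\delta)T(\mathcal A)$. That lemma gives
$$d(\mathcal A,\mathcal B)\le\gamma N,\qquad\text{where }\gamma=32X\delta=\frac{32}{\ln^3(1/\delta)} .$$

For a fixed $\mathcal B$, there are at most $\binom Ni4^i$ triangulations at distance $i$. Indeed, we choose $i$ diagonals to delete, and a region that has lost $j$ diagonals has $C_{j+1}\le4^j$ triangulations. For $\gamma\le1$, each $\mathcal B$ therefore serves at most
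$$\sum_{i\le\gamma N}\binom Ni4^i\le(4/\gamma)^{\gamma N}(1+\gamma)^N\le(4e/\gamma)^{\gamma N}$$
triangulations $\mathcal A$. It follows that $K(n,\delta)\ge G_{n-1}(4e/\gamma)^{-\gamma N}$.

Since $\gamma\ln(4e/\gamma)=o(1/\ln^2(1/\delta))$ and $\ln X\sim\ln(1/\delta)$, the lower limit is at least
$$\frac{(4e/\gamma)^{-\gamma}}{z}=4-\frac{16c^2+o(1)}{\ln^2(1/\delta)} .$$
In both bounds $c$ may be arbitrarily close to $\pi\mu$, which proves the theorem. ∎

In summary, every fixed positive tolerance allows all but an exponentially small fraction of the parenthesisations to be discarded. For small $\delta$, the saving in the growth rate is asymptotic to $16\pi^2\mu^2/\ln^2(1/\delta)$, where $16\pi^2\mu^2\approx24.8$.

## 7 Conclusions

We replaced the $100\%$ bound on the penalty of the essential parenthesisations by its exact value for every chain length. We also determined, up to constant factors, how far below $100\%$ a set of any given size $m\ge n+1$ can go. For small penalties, we found the leading correction to the exponential growth rate of the smallest adequate set.

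For code generators that keep an explicit list of parenthesisations, these results have two consequences. On short chains, the essential set has a considerably better guarantee than was known. On long chains, no list of subexponential size can guarantee a fixed factor below $2$. Both are worst-case statements in the standard cost model, and they do not limit the gains on a particular distribution of instances. The exact growth rate of $K(n,\delta)$ for a fixed $\delta\in(0,1)$ remains open.
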